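# Can the Normal Matrix Be Kept Stable in Semidefinite Optimization? A Faster Interior Point Method for Sparse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard interior point method (IPM) for a semidefinite program (SDP) of order $n$ with $m$ constraints factorizes a new normal matrix in every iteration, because one short step can change all of its eigenvalues. We construct a barrier whose normal matrix changes slowly along the entire path, with no non-degeneracy assumption. Let $N$ be $n$ plus the number of nonzeros in the constraint matrices. Given a strictly feasible dual point and a bound on the dual feasible region, the resulting randomized IPM uses $\tilde O(\sqrt n\,N^{2.122})$ real arithmetic operations per digit of accuracy. With the recent bound $\omega\le 9/4$ on the matrix multiplication exponent, this becomes $\tilde O(\sqrt n\,N^{2.043})$. Under that bound, the Max-Cut relaxation costs $\tilde O(n^{2.543})$ per digit instead of $\tilde O(n^{2.75})$, and the cost is $\tilde O(\sqrt n\,N^{2})$ whenever $N\ge n^{9/8}$ and $m\le n^{1.47}$. Here $\tilde O$ hides subpolynomial factors.

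## 1 Introduction

We study the pair of semidefinite programs

$$
\text{(P)}\quad \min_X\ \langle C,X\rangle\ \ \text{s.t.}\ \ \mathcal AX=b,\ X\succeq0,
\qquad
\text{(D)}\quad \max_y\ \langle b,y\rangle\ \ \text{s.t.}\ \ S(y):=C-\mathcal A^*y\succeq0,
$$

where $\mathcal AX=(\operatorname{tr}A_iX)_{i\le m}$ and the $A_i$ are symmetric of order $n$. Put $N:=n+\sum_i\operatorname{nnz}(A_i)$. The matrix $C$ may be dense.

A short-step IPM takes $O(\sqrt n)$ iterations per digit [1, 20]. Each iteration forms the normal matrix in $O(N^2)$ operations [6], and then factorizes it and the slack matrix at cost $m^\omega+n^\omega$. For the Max-Cut relaxation, the Lovász theta function and matrix completion we have $N=O(m+n)$, so the factorizations dominate.

Gao, Liu, Ye and Udell [7] showed how a stable normal matrix removes this cost. On a non-degenerate linear program (LP) the primal normal matrices converge, so one factorization preconditions all late iterations, which then take nearly quadratic time. They also report large speedups, without a guarantee, on SDPs with many constraints. This suggests the question:

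<p align="center"><i>Can the normal matrix of an arbitrary SDP be kept stable from the first iteration to the last?</i></p>

We show that it can, once the barrier is changed.

**Contributions.**

- We construct a barrier in which an approximate inverse of the normal matrix is a variable. For $m\ge n$ it needs $\tilde O(\sqrt n)$ iterations per digit, and its normal matrix moves by $\tilde O(\sqrt{m/n})$ per iteration in relative Frobenius norm. For the log-determinant barrier this movement can be of order $\sqrt n$.
- We obtain the following running times for an SDP with a known strictly feasible dual point and a bounded dual region (**Theorem 2.1**). The table uses $\omega\le9/4$ [21] and gives operations per digit, up to $\tilde O$.

| Problem | Standard IPM | This paper |
|---|---|---|
| $N=O(m+n)$ | $\sqrt n\,(m+n)^{2.25}$ | $\sqrt n\,(m+n)^{2.043}$ |
| Max-Cut relaxation | $n^{2.75}$ | $n^{2.543}$ |
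| $N=O(m)$ and $n^{9/8}\le m\le n^{1.47}$ | $\sqrt n\,m^{2.25}$ | $\sqrt n\,m^{2}$ |

In the last row, an average iteration costs no more than writing down the normal matrix, up to $\tilde O$.

### 1.1 Related Work

**Arithmetic complexity of SDP.** Cutting plane methods cost $\tilde O(m(N+m^2+n^\omega))$ [13]. The IPMs of [12] and [10] have stated costs $\tilde O(\sqrt n(mn^2+m^\omega+n^\omega))$ and $\tilde O(\sqrt n(m^2+n^4)+m^\omega+n^{2\omega})$. Song and Zhang [22] obtain $\tilde O(n^2m^{3/2}+n^\omega)$ for $m\le n$, and [24] goes below $n^{3.5}$ on dense problems with $m\approx n$. To our knowledge, our bound improves on the published ones when $N=O(m)$ and $n\le m\le n^{1.95}$. It gives no improvement for dense constraints.

**Weighted barriers and delayed updates.** Low-rank updating of the normal matrix goes back to Karmarkar [14] and underlies fast LP solvers [4, 5]. Frobenius stability of a Hessian is called strong self-concordance in [15]. Our barrier is related to the volumetric barrier [2, 20], the Lee–Sidford barrier [16] and its matrix version [22], whose weights serve to reduce the iteration count.

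We borrow several tools. Chasing a moving target with a potential function in a mixed norm comes from [16]. The multi-scale update schedule follows [17], and computing with delayed scaling matrices follows [7, 12]. Equation (2) below is the matrix Dyson equation [9], which also appears in Lehner's norm formula [18]. Our proofs use no free probability.

### 1.2 Notations

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Also $\|v\|_K^2=v^\top Kv$ and $\operatorname{sym}E=(E+E^\top)/2$. For $X,Y\succ0$, the relation $X\approx_\eta Y$ means $e^{-\eta}Y\preceq X\preceq e^\eta Y$. The Riemannian distance $\operatorname{dist}(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F$ has line element $\|X^{-1/2}\dot XX^{-1/2}\|_F$.

Let $\mathcal T(d,k)$ be the cost of a matrix product with dimensions $d,d,k$, and write $\mathcal T(d,d^a)=d^{\omega(a)+o(1)}$. The function $\omega(\cdot)$ is convex [19]. By [23], $\omega(0.321)=2$, $\omega(1/2)<2.043$ and $\omega=\omega(1)<2.372$. The preprint [21] gives $\omega\le9/4$.

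We count exact real operations, including square roots and Gaussian samples. The notation $O(\cdot)$ hides absolute constants. The notation $\tilde O(\cdot)$ hides $N^{o(1)}$ and powers of $\log\log(R/\varepsilon)$, with $R$ and $\varepsilon$ as below.

## 2 Interior Point Method and Normal Matrix

### 2.1 The Normal Matrix of an SDP

For symmetric $X,Y$ of order $n$ and symmetric $M$ of order $m$, define

$$
H(X,Y):=\big(\operatorname{tr}(A_iXA_jY)\big)_{ij},\qquad \mathcal N_M(X):=\sum_{i,j}M_{ij}A_iXA_j. \tag{1}
$$

Both can be computed in $O(N^2)$ operations by running over pairs of nonzeros. Both are positive semidefinite when their arguments are, and $\langle M,H(X,Y)\rangle=\langle\mathcal N_M(X),Y\rangle$. The normal matrix of the barrier $-\log\det S$ is $H(S^{-1},S^{-1})$.

In an LP, a short step changes only $O(1)$ relative eigenvalues of the normal matrix by a constant factor. This fails for SDP.

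**Example 2.1.** Let $A_1=e_1e_1^\top$ and $A_i=e_1e_i^\top+e_ie_1^\top$ for $2\le i\le n$. At $S=\operatorname{diag}(s,1,\dots,1)$ the normal matrix is $\operatorname{diag}(s^{-2},2/s,\dots,2/s)$. Moving from $s=1$ to $s=1.1$ is a short step, and it changes all $n$ eigenvalues by a constant factor.

The barrier should therefore be stiffer in directions such as $e_1$. These directions move along the path, and stiffening them changes the normal matrix itself. **Section 3** resolves this circularity.

### 2.2 Main Result

We make two assumptions.

- **A1:** The matrices $A_i$ are linearly independent and $b\ne0$.
- **A2:** We are given $y_0$ and $R\ge10$ such that $S_0:=S(y_0)\succ0$ and $S(y)\preceq RS_0$ for every feasible $y$.

By **A1**, $m\le\min\{N,n^2\}$. Let OPT be the optimal value.

**Theorem 2.1.** *Assume **A1** and **A2**, and let $\varepsilon\in(0,1/2)$. With probability at least $0.99$, **Algorithm 1** returns feasible $X$ and $y$ with*
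$$\langle X,S(y)\rangle\le\varepsilon\,(\mathrm{OPT}-\langle b,y_0\rangle).$$
*Its number of operations is $\log(R/\varepsilon)$ times*

*(a) $\tilde O\big(\sqrt n\,(N^{\omega(1/2)}+N^{\omega-1/4})\big)$ in its delayed variant;*

*(b) $\tilde O\big(m^\omega+\sqrt n\,(N^2+n^\omega+\mathcal T(m,\lceil m/n\rceil))\big)$ in its direct variant.*

Part (a) gives the exponent $2.122$ from [23], and $2.043$ if $\omega\le9/4$. In part (b), $m\le n^{1.47}$ implies $m/n\le m^{0.321}$. If also $\omega\le9/4$ and $N\ge n^{9/8}$, then every term is $\tilde O(\sqrt nN^2)$.

*Remark 1.* Boundedness can be arranged when a strictly feasible $X_0$ is known. Append the scalar constraint $\langle X_0,S(y)\rangle\le2\langle X_0,S_0\rangle$. This preserves OPT and adds at most $m+1$ to $N$. It gives **A2** with $R=\max\{10,\,2\langle X_0,S_0\rangle/\lambda_{\min}(X_0S_0)\}$. A primal solution $(X,x)$ of the new problem yields the feasible point $X/(1+x)$, with no larger gap. For Max-Cut and the theta function one can take $R=O(n)$.

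## 3 A Barrier with a Stable Normal Matrix

### 3.1 The Barrier

Let $p$ be the least even integer with $p\ge1+10\log(16N)$.

**Definition 1.** Let $\mathcal D$ be the set of pairs $(S,M)$ with $M\succ0$ for which some $Q\succ0$ satisfies

$$
S=Q+\mathcal N_M(Q^{-1}),\qquad \mathcal N_M(Q^{-1})\prec Q/4. \tag{2}
$$

On $\mathcal D$, put $P:=Q^{-1}$ and

$$
\Psi(S,M):=\log\det P+\tfrac1p\operatorname{tr}(SP)^p. \tag{3}
$$

Define $V$, $W$ and the *normal matrix* $K$ by

$$
V=P+(PS)^pP+P\,\mathcal N_M(V)\,P,\qquad W:=V-(PS)^{p-1}P,\qquad K:=H(V,P). \tag{4}
$$

As $M\to0$, $\Psi$ tends to $-\log\det S$ plus a constant. One may view $M$ as the covariance of a perturbation of $y$. Then $\mathcal N_M(P)$ is the part of the slack reserved for that perturbation, and the second term of (3) penalizes directions in which this part is large. Only local properties of $\Psi$ will be used.

**Lemma 3.1.** *The set $\mathcal D$ is open, and $Q$ and $V$ are unique and smooth on it. Moreover $\nabla_S\Psi=-W$, $\nabla_M\Psi=K$, and $P\preceq W\preceq V\preceq(p+1)W$.*

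We call $y$ a *center for $(c,M)$* if $(S(y),M)\in\mathcal D$ and $\mathcal AW=c$. This says that $y$ is a critical point of $\Psi(S(y),M)-\langle c,y\rangle$. If $c=b/\mu$, then $\mu W$ is primal feasible.

### 3.2 Stability at Balanced Points

**Definition 2.** For $\theta\in(0,1]$, the *imbalance* of $(S,M)\in\mathcal D$ is $\Gamma:=\theta^{-1}M^{1/2}KM^{1/2}-I$. The point is *balanced* if $\|\Gamma\|\le1/2$.

At a balanced point, $M/\theta$ is an explicit approximate inverse of $K$. For a symmetric direction $h=(\Delta,\Xi)$ in $(S,M)$, define the local norms

$$
\|\Delta\|_V^2:=\operatorname{tr}(\Delta V\Delta P),\qquad |h|^2:=\|\Delta\|_V^2+\theta\|M^{-1/2}\Xi M^{-1/2}\|_F^2. \tag{5}
$$

Let $\|\cdot\|_*$ be the dual of $\|\cdot\|_V$ on symmetric matrices. Then $\|\mathcal A^*v\|_V=\|v\|_K$ and $\|\mathcal AX\|_{K^{-1}}\le\|X\|_*$. Lengths of curves in $\mathcal D$ are measured with $|\cdot|$.

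**Theorem 3.1.** *At a balanced point the following hold, where a dot denotes the derivative in direction $h$.*

*(a) $\|W\|_*^2\le\langle W,Q\rangle\le n+4\theta m$ and $\mathcal N_M(P)\preceq Q/8$.*

*(b) The form $\mathcal H(h):=D^2\Psi[h,h]+\operatorname{tr}(\Xi M^{-1}\Xi K)$ satisfies $|h|^2/O(p)\le\mathcal H(h)\le O(p)|h|^2$.*

*(c) $\|\dot Q\|_V=O(|h|)$, $\ \|\dot V\|_*+\|\dot W\|_*=O(p|h|)$, and*
$$\|K^{-1/2}\dot KK^{-1/2}\|=O(p|h|),\qquad\|K^{-1/2}\dot KK^{-1/2}\|_F=O\big(p|h|/\sqrt\theta\big).$$

By (a), $n+4\theta m$ plays the role of the barrier parameter. By (b), $K$ approximates the Hessian in $y$. By (c), $K$ is stable. The choice $\theta=\min\{1,n/m\}$ keeps the parameter at $O(n)$.

### 3.3 Keeping the Balance

As the center moves, $M$ must follow $\theta K^{-1}$. A change of $M$ moves both $K$ and the center in turn. Part (b) of **Theorem 3.1** shows that this feedback cannot cancel the correction.

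Let $L:=C_0p^2$ for a sufficiently large absolute integer $C_0$. The constants in $O(\cdot)$ do not depend on $C_0$. Fix $\theta_\star\in[1/N,1]$ with $\theta_\star m\le n$, and set

$$
\zeta:=L^{-4},\qquad\gamma:=L^{-8},\qquad\delta:=L^{-14},\qquad r:=1/(\theta_\star L^6). \tag{6}
$$

Suppose we have $\bar M\approx_{2\zeta}M$ and $\bar K\approx_{2\zeta}K/\theta$. Put $G:=\bar M\bar K-I$ and $\phi_\tau(x):=x^{p-1}/(\tau+x^p)$. Let $\tau$ be the least number of the form $2^j16^{-p}$, $j=0,1,\dots$, with $\operatorname{tr}\phi_\tau(G)^2\le r$. The *balancing step* is

$$
M^+:=M-\gamma\,\phi_\tau(G)\bar M. \tag{7}
$$

**Lemma 3.2.** *Suppose $\operatorname{tr}\Gamma^p\le4^{-p}$ at $(S(y),M,\theta)$. Then the same inequality holds at $(S(y^+),M^+,\theta^+)$ in each of two cases:*

*(i) $y^+=y$ and $\theta\le\theta^+\le\min\{\theta_\star,(1+\delta/\sqrt n)\theta\}$;*

*(ii) $\theta^+=\theta=\theta_\star$, $y$ is a center for $(c,M)$, $\|c^+-c\|_{K^{-1}}\le3\delta$, and $y^+$ is the center for $(c^+,M^+)$ obtained from $y$ by continuation, which exists.*

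*In both cases $M^+\approx_{O(\gamma)}M$, and the two points are joined by a balanced curve of length at most $\gamma$. Both $\operatorname{dist}(M,M^+)$ and $\operatorname{dist}(K/\theta,K^+/\theta^+)$ are at most $\theta_\star^{-1/2}$.*

## 4 Interior Point Method with Delayed Matrices

### 4.1 Delayed Copies

A slowly moving matrix has a spectral approximation that changes in low rank. We call it a *delayed copy*.

**Lemma 4.1.** *Let $d\le N$, $\rho\ge1$ and $0<\eta\le1/p$. Let $X_0,X_1,\ldots\succ0$ have order $d$ and be revealed adaptively. Assume that multiplying $X_t$ by $k$ vectors costs $\tilde O(\mathcal T(d,k))$ and that $X_{t+1}\approx_{1/p}X_t$. Assume also that some $X_t^\circ\approx_{\eta/L}X_t$ satisfy $\operatorname{dist}(X_t^\circ,X_{t+1}^\circ)\le\sqrt\rho$.*

*Then, with high probability, one can maintain explicit matrices $\bar X_t=B_tB_t^\top\approx_\eta X_t$, $B_t$ and $B_t^{-1}$. Step $t$ makes a factored update of some rank $k_t\le d$ at cost $\tilde O(\mathcal T(d,k_t))$. After $\tilde O(d^\omega)$ initial work, the amortized cost per step is*
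$$\tilde O\big(\mathcal T(d,k)+d^\omega\sqrt{k/d}\big),\qquad k:=\min\{d,\lceil\rho/\eta^2\rceil\}.$$

Here and below, "with high probability" means that the failure probability of each call can be made an inverse polynomial in $N\log(R/\varepsilon)$ within the stated cost.

### 4.2 Evaluating the Barrier

The routine EVALUATE stores explicit matrices $\bar P,\bar V,\bar W$. At a point $(S,M)$ it performs $L$ sweeps. One sweep defines

$$
\begin{aligned}
\hat Q&=S-\mathcal N_M(\bar P),&\hat P&=\textstyle\sum_{j=0}^L(I-\bar P\hat Q)^j\bar P,\\
\hat V&=\hat P+(\hat PS)^p\hat P+\hat P\,\mathcal N_M(\bar V)\,\hat P,\qquad&\hat W&=\hat V-(\hat PS)^{p-1}\hat P,
\end{aligned} \tag{8}
$$

and then refreshes the stored matrices. The routine returns $\hat K:=H(\bar V,\bar P)$ and an estimate $\hat g$ of $\mathcal AW$. There are two variants.

**Direct variant.** Take $\theta_\star=\min\{1,n/m\}$. Form $\hat P,\hat V,\hat W$, store them as $\bar P,\bar V,\bar W$, and return $\hat g=\mathcal A\hat W$.

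**Delayed variant.** Take $\theta_\star=N^{-1/2}$ and $\eta=\delta/(LN^{1/4})$. Form only $\hat Q$ and $\mathcal N_M(\bar V)$, and treat $\hat P,\hat V,\hat W$ as operators. The stored matrices are their delayed copies with accuracy $\eta$. Write $\bar V=BB^\top$, draw $s=\lceil\sqrt N\rceil$ standard Gaussian vectors $z_j$, and compute the Hutchinson-type estimate [11]

$$
\mathcal A\Big(\bar W+\frac1s\sum_{j=1}^s(\hat W-\bar W)B^{-\top}z_jz_j^\top B^\top\Big). \tag{9}
$$

Repeat this $\tilde O(1)$ times. Return as $\hat g$ the estimate whose median $\|\cdot\|_M$-distance to the others is smallest.

**Lemma 4.2.** *Suppose EVALUATE is called at balanced points with $\theta\le\theta_\star$, and consecutive points are joined by balanced curves of length $O(\gamma)$. Suppose $\|\bar P^{-1}-Q\|_V$, $\|\bar V-V\|_*$ and $\|\bar W-W\|_*$ are at most $\gamma$ before the first call. Then, with high probability, every call ends with*
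$$\|\hat g-\mathcal AW\|_{K^{-1}}\le\delta,\qquad\|\hat W-W\|_*\le\delta,\qquad\hat K\approx_\delta K.$$
*A call costs $\tilde O(N^2+n^\omega)$ in the direct variant. Its amortized cost in the delayed variant is $\tilde O(N^{\omega(1/2)}+N^{\omega-1/4})$.*

### 4.3 The Algorithm

Put $H_0:=H(S_0^{-1},S_0^{-1})$ and $\|c\|_0:=\|c\|_{H_0^{-1}}$. The parameters follow a schedule with three stages, one move per iteration.

1. Multiply $\theta$ by $1+\delta/\sqrt n$ until it reaches $\theta_\star$, truncating the last move.
2. Set $c=\hat g$. Then multiply $c$ by $1-\delta/\sqrt n$ until $\|c\|_0\le\delta/R$.
3. Set $c=\delta b/(R\|b\|_0)$. Then multiply $c$ by $1+\delta/\sqrt n$ until $\|c\|_0\ge10n/\varepsilon$.

> **Algorithm 1: Interior point method with a stable normal matrix**
>
> **initialize** $y=y_0$, $\theta=\gamma/(LN)$, $M=\theta H_0^{-1}/2$, $\bar P=\bar W=S_0^{-1}$, $\bar V=2S_0^{-1}$, and call EVALUATE
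>
> **for** each move of the schedule
>
> 1. **update** delayed copies $\bar M$ and $\bar K$ of $M$ and $\hat K/\theta$, with accuracy $\zeta$
> 2. **update** $M$ by (7), make the move, and call EVALUATE at $(S(y),M)$
> 3. **in stages 2 and 3, repeat** $L^3$ times: set $y\leftarrow y+(L\theta)^{-1}M(c-\hat g)$ and call EVALUATE
>
> **return** $y$ and $X=\mu\big(\hat W+\operatorname{sym}(\bar V(\mathcal A^*v)\bar P)\big)$, where $c=b/\mu$ and $v=\hat K^{-1}(c-\mathcal A\hat W)$

The update of $y$ uses a product with $M$ in place of a linear solve. In the direct variant with $m\ge n$, the delayed copies are refactorized only $\tilde O(1)$ times per digit.

## 5 Conclusions

Stability of the normal matrix, which [7] obtains from convergence on non-degenerate LPs, can be enforced along the whole path of any SDP satisfying **A1** and **A2**. For sparse problems this brings the amortized cost of an iteration close to quadratic. When $m\approx n$ we do not reach the exponent $2$, because updates and samples of rank $\sqrt N$ remain. The results concern exact arithmetic and have large logarithmic factors, and we make no claim about practical performance.

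# Appendix

**Structure of the Appendix.** **Section A** analyzes the barrier and the balancing step. **Section B** analyzes the implementation and proves **Theorem 2.1**.

## A Proof of Results in Section 3

### A.1 Auxiliary Results

All definitions are covariant under congruences of the $n\times n$ matrices and under changes of basis of $\mathbb R^m$. At a given solution of (2) we may therefore use *normalized coordinates*, in which $P=Q=I$ and $M=I$. In these coordinates, write

$$\mathcal N:=\mathcal N_I,\qquad Z:=[A_1,\dots,A_m],\qquad\Theta:=\mathcal N(I)=ZZ^\top,\qquad U:=S^{p-1}.$$

Then $S=I+\Theta$ and $\mathcal N_\Xi(E)=Z(\Xi\otimes E)Z^\top$. The map $\mathcal N$ is positive and self-adjoint, with $\|\mathcal N(E)\|\le\|\Theta\|\|E\|\le\|E\|/4$. Also $\|E\|_V=\|V^{1/2}E\|_F$. The matrices $E,F,X,\Xi$ below are symmetric.

**Lemma A.1.** *In normalized coordinates, $V\succeq I+S^p$, $\ W=I+U\Theta+\mathcal N(V)$, and $W\preceq V\preceq(p+1)W$. Moreover,*

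$$\|E\|_F\le\|E\|_V,\qquad\|V^{-1/2}XV^{-1/2}\|_F\le\|X\|_*, \tag{10}$$

$$\|S^{i/2}ES^{j/2}\|_F\le\|E\|_V\qquad(i,j\ge0,\ i+j\le p), \tag{11}$$

$$\|V^{1/2}Z(I\otimes E)\|_F^2=\operatorname{tr}(E^2\mathcal N(V))\le\|E\|_V^2,\qquad\|V^{1/2}Z(\Xi\otimes I)\|_F^2=\operatorname{tr}(\Xi^2K). \tag{12}$$

*Proof.* Equation (4) has the unique solution $V=\sum_{j\ge0}\mathcal N^j(I+S^p)$. The formula for $W$ follows from $S^p-U=U\Theta$. Since $U\preceq I+(p-1)U\Theta\preceq pW$, we get $V=W+U\preceq(p+1)W$.

The first part of (10) uses $V\succeq I$. The second follows by duality from $\|V^{-1/2}FV^{-1/2}\|_V\le\|F\|_F$.

For (11), diagonalize $S$ and use $s^it^j+s^jt^i\le s^{i+j}+t^{i+j}$. The squared left side is then at most $\operatorname{tr}(E^2S^{i+j})\le\operatorname{tr}(E^2V)$.

Finally, (12) follows by expanding the products and using $\mathcal N(V)\preceq W\preceq V$. ∎

**Lemma A.2.** *At a balanced point, put $T:=2\theta m$. Then $\operatorname{tr}(U\Theta)\le\operatorname{tr}\mathcal N(V)\le T$, $\ \operatorname{tr}(V-2I)\le(p+1)T$, and $\|\Theta\|\le1/8$. Moreover,*

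$$\|\mathcal N(E)\|_V\le\tfrac25\min\{\|E\|_V,\ \sqrt T\|E\|\}, \tag{13}$$

$$\|\mathcal N(X)\|_*\le\min\{\tfrac25\|X\|_*,\ \sqrt T\|V^{-1/2}XV^{-1/2}\|\}. \tag{14}$$

*Proof.* We have $\operatorname{tr}(U\Theta)\le\operatorname{tr}(V\Theta)=\operatorname{tr}\mathcal N(V)=\operatorname{tr}K\le T$. Together with $S^p-I\preceq pU\Theta$, this bounds $\operatorname{tr}(V-2I)$.

Every eigenvalue $\lambda$ of $\Theta$ satisfies $\lambda(1+\lambda)^{p-1}\le T\le2N$. Since $(9/8)^{p-1}>16N$, this forces $\lambda\le1/8$. In particular $\|Z\|\le2/5$.

Now (13) follows from (12) and $\mathcal N(E)=Z(I\otimes E)Z^\top$. The first bound in (14) is dual to the first bound in (13).

For the second, suppose $\pm X\preceq aV$ and put $Y=\mathcal N(V)$. Then $\pm\mathcal N(X)\preceq aY$. Hence
$$\langle F,\mathcal N(X)\rangle\le a\|Y^{1/2}FY^{1/2}\|_1\le a\|Y^{1/2}F\|_F\sqrt{\operatorname{tr}Y}\le a\sqrt T\|F\|_V.\qquad∎$$

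### A.2 Proof of Lemma 3.1

For uniqueness, apply a congruence so that $S=I$. Any solution of (2) has $\frac45I\preceq Q\preceq I$, and so $\mathcal N_M(I)\preceq I/4$. Two solutions satisfy
$$\|Q-Q'\|=\|\mathcal N_M(Q^{-1}-Q'^{-1})\|\le\tfrac14\cdot\tfrac{25}{16}\|Q-Q'\|,$$
so they coincide.

Now use normalized coordinates, and let $\dot Q=D$ and $\dot M=\Xi$. Differentiating (2) gives

$$\Delta=D-\mathcal N(D)+\mathcal N_\Xi(I)=D+Z\Omega Z^\top,\qquad\Omega:=\Xi\otimes I-I\otimes D. \tag{15}$$

The map $D\mapsto D-\mathcal N(D)$ is invertible. The inverse function theorem gives openness and smoothness.

Since $SP=I+\mathcal N_M(P)P$, the derivative of (3) is
$$\dot\Psi=-\langle I+U\Theta+\mathcal N(U),D\rangle+\langle H(U,I),\Xi\rangle.$$
By **Lemma A.1**, $I+U\Theta+\mathcal N(U)=W-\mathcal N(W)$. Also $H(U,I)=K-H(W,I)$. Substituting (15) gives $\dot\Psi=-\langle W,\Delta\rangle+\langle K,\Xi\rangle$. The remaining claims are in **Lemma A.1**. ∎

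### A.3 Proof of Theorem 3.1

We use normalized coordinates.

**Part (a).** By **Lemmas A.1** and **A.2**, $\operatorname{tr}W\le n+2T$ and $\|\Theta\|\le1/8$. By Cauchy–Schwarz, $\langle W,F\rangle\le\sqrt{\operatorname{tr}W}\,\|W^{1/2}F\|_F\le\sqrt{\operatorname{tr}W}\,\|F\|_V$.

**Part (b).** Take $D$ and $\Omega$ from (15), and put $a:=\|D\|_V$ and $e:=\|V^{1/2}Z\Omega\|_F$. By (12) and (15),
$$\big|e-\operatorname{tr}(\Xi^2K)^{1/2}\big|\le a,\qquad\|\Delta-D\|_V\le\tfrac25e.$$
Since $\frac\theta2I\preceq K\preceq\frac{3\theta}2I$, the quantities $a^2+e^2$ and $|h|^2$ agree up to absolute constants.

Consider the curve $Q_t=e^{tD}$, $M_t=e^{t\Xi}$, on which $S_t=e^{tD}+Ze^{t\Omega}Z^\top$. Keep $W$ fixed at its value at $t=0$. Because $\nabla_S\Psi=-W$ and $\nabla_M\Psi=K$, the second derivative of $\Psi(S_t,M_t)+\langle W,S_t\rangle$ at $0$ equals $\mathcal H(h)$. The term $\log\det P_t$ is linear in $t$. Therefore

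$$\mathcal H(h)=\|W^{1/2}D\|_F^2+\|W^{1/2}Z\Omega\|_F^2+g''(0), \tag{16}$$

where
$$g(t):=\tfrac1p\operatorname{tr}(I+\Theta_t)^p,\qquad\Theta_t:=Z_tZ_t^\top,\qquad Z_t:=e^{-tD/2}Ze^{t\Omega/2}.$$

The matrix $Z_t$ is entire in $t$, and its Schatten norms depend only on $\operatorname{Re}t$. By the three-lines theorem these norms are log-convex on the real line. Up to a constant, $g$ is a positive combination of their powers, so $g''(0)\ge0$. Then (16) gives $\mathcal H(h)\ge(a^2+e^2)/(p+1)$.

For the upper bound, the scalar inequality used for (11) gives
$$g''(0)=\operatorname{tr}(U\ddot\Theta)+\sum_{i+j=p-2}\operatorname{tr}(S^i\dot\Theta S^j\dot\Theta)\le\operatorname{tr}(U\ddot\Theta)+p\|U^{1/2}\dot\Theta\|_F^2.$$
Direct differentiation gives
$$\dot\Theta=-\operatorname{sym}(D\Theta)+Z\Omega Z^\top,$$
$$\operatorname{tr}(U\ddot\Theta)=\tfrac12\operatorname{tr}(U\Theta D^2)+\tfrac12\operatorname{tr}(UD\Theta D)-2\operatorname{tr}(UDZ\Omega Z^\top)+\operatorname{tr}(UZ\Omega^2Z^\top).$$
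The matrix $U$ commutes with $\Theta$, and we have $U\preceq V$ and $\|Z\|\le1$. Hence $\|U^{1/2}\dot\Theta\|_F\le a+e$ and $\operatorname{tr}(U\ddot\Theta)\le(a+e)^2$. This proves (b).

**Part (c).** We have already shown $\|\dot Q\|_V=a=O(|h|)$. The symmetric bilinear form of $\mathcal H$ is

$$\mathcal H(h,h')=-\langle\dot W,\Delta'\rangle+\langle\dot K+\operatorname{sym}(\Xi K),\Xi'\rangle. \tag{17}$$

By (b) and Cauchy–Schwarz it is $O(p|h||h'|)$. Taking $\Xi'=0$ gives $\|\dot W\|_*=O(p|h|)$. Taking $\Delta'=0$ gives $\|\dot K\|_F=O(p\sqrt\theta|h|)$. This is the claimed Frobenius bound, because $K\succeq\frac\theta2I$.

The derivative of $V-W=(PS)^{p-1}P$ is a sum of $2p-1$ terms $\pm S^iES^j$, with $E\in\{D,\Delta\}$ and $i+j\le p$. By (11), $|\operatorname{tr}(FS^iES^j)|\le\|F\|_V\|E\|_V$. Thus $\|\dot V\|_*=O(p|h|)$.

By (10), $\pm\dot V\preceq O(p|h|)V$ and $\pm\dot P\preceq O(|h|)P$. Since $H$ is bilinear and positive, $\pm\dot K\preceq O(p|h|)K$. ∎

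*Remark 2 (short curves).* Along a balanced curve of length $O(\gamma)$, part (c) and (10) show that $P$, $V$ and $K$ change by a factor $1+O(p\gamma)$. So do the norms $\|\cdot\|_V$ and $\|\cdot\|_*$. If $M$ also changes by a factor $1+O(\gamma)$, then part (a) keeps the curve in a compact subset of $\mathcal D$.

Now start at a point with $\|\Gamma\|\le1/3$. Take a segment $h$ with $|h|=O(\gamma)$ that changes $M$ by a factor $1+O(\gamma)$. By continuity, it stays in $\mathcal D$ and stays balanced, since $\|\Gamma\|$ changes by only $O(p\gamma)$.

### A.4 Proof of Lemma 3.2

Interpolate $M$, $\theta$ and, in case (ii), $c$ linearly over $t\in[0,1]$. In case (ii), continue the center by the implicit function theorem, which applies by **Theorem 3.1**(b). We follow this curve for as long as $\operatorname{tr}\Gamma^p\le4^{-p}$. At each time we use normalized coordinates.

**Step 1: the response of the imbalance.** For a velocity $\Xi$ of $M$, let $\Delta_\Xi$ be the induced velocity of $S$ at fixed $c$. In case (i) it is zero. In case (ii) it lies in the span of the $A_i$ and is determined by $\mathcal A\dot W=0$. By (17) it minimizes $\mathcal H((\cdot,\Xi))$ over that span. In both cases **Theorem 3.1**(b) gives $|(\Delta_\Xi,\Xi)|=O(p\sqrt\theta\|\Xi\|_F)$.

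Put $J\Xi:=(\dot K+\operatorname{sym}(\Xi K))/\theta$, with $\dot K$ taken in direction $(\Delta_\Xi,\Xi)$. By (17), $\theta\langle\Xi,J\Xi\rangle=\mathcal H((\Delta_\Xi,\Xi))$. **Theorem 3.1** now gives

$$\langle\Xi,J\Xi\rangle\ge\frac{\|\Xi\|_F^2}{L},\qquad\|J\Xi\|_F\le L\|\Xi\|_F,\qquad\|J\Xi-\operatorname{sym}(\Xi(I+\Gamma))\|\le L\sqrt\theta\,\|\Xi\|_F. \tag{18}$$

Define the unitarily invariant norm $\|E\|_\diamond:=\max\{\|E\|,\|E\|_F/\sqrt r\}$, with dual norm $\|\cdot\|_\dagger$. Since $L\sqrt{\theta r}\le L^{-2}$, (18) implies $\|JE\|_\diamond\le L\|E\|_\diamond$.

Differentiating $\operatorname{tr}(MK/\theta-I)^p$ gives

$$\tfrac1p\,\tfrac{d}{dt}\operatorname{tr}\Gamma^p=\langle\Gamma^{p-1},J\Xi+\mathcal E\rangle, \tag{19}$$

where $\mathcal E$ is the contribution of $\dot\theta$ or $\dot c$.

- In case (i), $\mathcal E=-(I+\Gamma)\dot\theta/\theta$, with $\dot\theta/\theta\le\delta/\sqrt n$ and $m/n\le1/\theta_\star$.
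- In case (ii), $\dot c$ moves the center at speed $O(p\delta)$, and **Theorem 3.1**(c) applies.

In both cases $\|\mathcal E\|\le L\delta$ and $\|\mathcal E\|_F\le L\delta/\sqrt{\theta_\star}$. Thus $\|\mathcal E\|_\diamond\le L^4\delta$.

**Step 2: the size of the step.** Put $\bar\Gamma:=\bar M^{1/2}\bar K\bar M^{1/2}-I$ and $\phi:=\phi_\tau(\bar\Gamma)$. Then $\Xi=-\gamma\bar M^{1/2}\phi\bar M^{1/2}$. We have $\|\phi\|_F\le\sqrt r$ and $\|\phi\|\le\tau^{-1/p}\le16$.

Hence $M$ changes by a factor $1+O(\gamma)$, and the curve has speed $O(p\gamma L^{-3}+p\delta)\le\gamma$. The Riemannian speeds of $M$ and $K/\theta$ are $O(L\gamma\sqrt r+L\delta/\sqrt{\theta_\star})\le\theta_\star^{-1/2}$. By Remark 2 the curve stays in a compact subset of $\mathcal D$, and at all times
$$\|\Gamma-\bar\Gamma\|=O(\zeta),\qquad\|\Xi+\gamma\phi\|_\diamond=O(\gamma\zeta).$$

It remains to show that (19) is negative whenever $\operatorname{tr}\Gamma^p=4^{-p}$. At such a time $\frac15\le\|\Gamma\|\le\frac14$, so $\frac16\le\|\bar\Gamma\|\le\frac13$.

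**Step 3: the main term.** Put $F:=\bar\Gamma^{p-1}=\tau\phi+\bar\Gamma^p\phi$ and
$$\Lambda:=\langle F,\phi\rangle=\tau\|\phi\|_F^2+\operatorname{tr}(\bar\Gamma^p\phi^2)>0.$$
Comparing eigenvalues gives $\|\bar\Gamma^p\phi\|_1\le\Lambda$. We claim also that $\tau\sqrt r\|\phi\|_F\le2\Lambda$.

- If $\tau>16^{-p}$, then $\|\phi\|_F\ge\sqrt r/2$, because halving $\tau$ at most doubles $|\phi_\tau|$.
- If $\tau=16^{-p}$, then the eigenvalue of $\bar\Gamma$ of largest modulus alone gives $\Lambda\ge6^{-p}\ge\tau r$.

This proves the claim. Since $\|E\|_\dagger\le\min\{\|E\|_1,\sqrt r\|E\|_F\}$, it follows that $\|F\|_\dagger\le3\Lambda$.

Apply the first bound of (18) to the part $\tau\phi$ of $F$, and the third bound to the part $\bar\Gamma^p\phi$. Using $I+\Gamma\succeq I/2$, we get
$$\langle F,J\phi\rangle\ge\frac\tau L\|\phi\|_F^2+\frac12\operatorname{tr}(\bar\Gamma^p\phi^2)-\frac{\|\bar\Gamma^p\phi\|_1}{L^2}\ge\frac\Lambda{2L}.$$

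**Step 4: the error from delayed copies.** With $\Gamma_s:=\bar\Gamma+s(\Gamma-\bar\Gamma)$,
$$\Gamma^{p-1}-F=\int_0^1\sum_{i+j=p-2}\Gamma_s^i(\Gamma-\bar\Gamma)\Gamma_s^j\,ds.$$
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\bar\Gamma$. By the inequalities of Horn and Weyl [3], the singular values of each summand are weakly majorized by $O(\zeta)\,(\sigma_k+O(\zeta))^{p-2}$.

If $\sigma_k\ge1/24$, then $(\sigma_k+O(\zeta))^{p-2}=O(\sigma_k^{p-1})$. The remaining powers sum to at most $m\,12^{2-p}=O(\sigma_1^{p-1})$. Therefore
$$\|\Gamma^{p-1}-F\|_\dagger=O(p\zeta)\|F\|_\dagger=O(p\zeta\Lambda).$$

Combining the four steps, (19) is at most
$$\Lambda\Big(-\frac\gamma{2L}+O(\gamma pL\zeta)+O(L^4\delta)\Big).$$
This is negative by (6). So $\operatorname{tr}\Gamma^p$ never exceeds $4^{-p}$, and the curve extends to $t=1$. ∎

## B Proof of Results in Section 4 and of Theorem 2.1

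### B.1 Auxiliary Results

**Lemma B.1** (Subspace iteration, from [8, Theorems 9.1 and 9.2])**.** *Let $E$ be symmetric of order $d$, let $Y$ be a $d\times k$ standard Gaussian matrix with $k<d$, and let $\beta\in(0,1/2)$. For a suitable odd $j=O(p\log(d/\beta))$, let $\Pi$ be the orthogonal projector onto the range of $E^jY$. Then, with probability at least $1-\beta$,*
$$\|(I-\Pi)E\|\le(1+1/p)\,\sigma_{k+1}(E).$$

The cited theorems bound $\|(I-\Pi)E\|^j$ by $\sigma_{k+1}(E)^j(1+\|Y_2\|\|Y_1^{-1}\|)$. Here $Y_1$ and $Y_2$ are Gaussian blocks, with $Y_1$ square of order $k$. The last factor is at most $(d/\beta)^{O(1)}$ with probability $1-\beta$.

### B.2 Proof of Lemma 4.1

Put $\eta_0:=\eta/L$ and $r_\ell:=\lceil2\rho/\eta_0^2\rceil\,64^\ell$. Let $\ell_\star$ be the first $\ell\ge0$ with $2r_\ell\ge d$. The *level* of $t$ is the largest $\ell\le\ell_\star$ such that $8^\ell$ divides $t$.

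**The update.** At level $\ell_\star$, form $X_t$ and factorize it. At level $\ell<\ell_\star$, put $B:=B_{t-1}$ and $E:=B^{-1}X_tB^{-\top}-I$. Apply **Lemma B.1** to $E$ with $2r_\ell$ fresh Gaussian columns, and set
$$\tilde E:=E-(I-\Pi)E(I-\Pi),\qquad\bar X_t:=B(I+\tilde E)B^\top.$$
The matrix $\tilde E$ is supported on a known subspace of dimension at most $4r_\ell$. A Cholesky factorization on that subspace updates $B$ and $B^{-1}$. The cost is $\tilde O(\mathcal T(d,r_\ell))$.

**Accuracy.** Let $\epsilon_t$ be least with $\bar X_t\approx_{\epsilon_t}X_t$. Take $t$ of level $\ell<\ell_\star$ and put $s:=t-8^\ell$.

Since $\operatorname{dist}(X_s^\circ,X_t^\circ)\le8^\ell\sqrt\rho$, these two quadratic forms agree within $e^{\pm\eta_0}$ on a subspace of codimension at most $r_\ell/2$. Also
$$\operatorname{rank}(\bar X_{t-1}-\bar X_s)\le\sum_{j<\ell}7\cdot8^{\ell-1-j}\cdot4r_j\le r_\ell/2.$$
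So the forms $X_t$ and $\bar X_{t-1}$ agree within $e^{\pm(\epsilon_s+3\eta_0)}$ on a subspace of codimension at most $r_\ell$. By interlacing,
$$\sigma_{2r_\ell+1}(E)\le e^{\epsilon_s+3\eta_0}-1.$$

By induction $\epsilon_s,\epsilon_{t-1}\le\eta\le1/p$, so $\|E\|$ and $\|\tilde E\|$ are $O(1/p)$. **Lemma B.1** then gives
$$\epsilon_t\le(1+O(1/p))(\epsilon_s+3\eta_0).$$
Passing from $t$ to $s$ at most $7\ell_\star\le p$ times reaches a time of level $\ell_\star$, where the error is zero. Hence $\epsilon_t=O(p\eta_0)\le\eta$.

**Cost.** The amortized cost is $\tilde O\big(\sum_{\ell\le\ell_\star}8^{-\ell}\,\mathcal T(d,\min\{r_\ell,d\})\big)$. By convexity of $\omega(\cdot)$, the terms $\ell=0$ and $\ell=\ell_\star$ dominate up to $\tilde O$. They give the two terms of the claim. ∎

### B.3 Proof of Lemma 4.2

Use normalized coordinates at the current point, and set $\eta=0$ in the direct variant. In the delayed variant $T\le2\sqrt N$. So $\eta\sqrt T=O(\delta/L)$ in both variants.

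Let $e:=\|\hat P^{-1}-Q\|_V$ and $e':=\|\hat V-V\|_*$ be the errors left by the preceding sweep. Before the first sweep, the hatted matrices are the stored ones. We show by induction that $e=O(\gamma)$ and $e'=O(p\gamma)$ throughout. By **Theorem 3.1**(c), the move between two calls adds errors of these orders.

**One sweep.** We have $\hat Q-I=-\mathcal N(\bar P-I)$. Split $\bar P-I$ at the preceding $\hat P$. One part has operator norm $O(\eta)$, and the other has $\|\cdot\|_V$-norm at most $e/(1-e)$. Truncating the series in (8) causes a relative error of at most $2^{-L}$. By (13), the new error satisfies
$$e_+\le e/2+O(\delta/L).$$

Write the new $\hat P$ as $I+E$, so that $\|E\|_V\le2e_+$. For $k\le p$, expand $(\hat PS)^k\hat P-S^k$ into words $S^{i_0}ES^{i_1}\cdots ES^{i_j}$ with $j\ge1$ and $i_0+\dots+i_j=k$. Split each power of $S$ in half and apply (11). The trace of such a word against $F$ is then at most $\|F\|_V\|E\|_V^j$. Hence
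$$\|(\hat PS)^k\hat P-S^k\|_*\le(1+2e_+)^{p+1}-1=O(pe_+).$$

Next, $Y:=\mathcal N(\bar V)$ satisfies $0\preceq Y\preceq2V$. By Cauchy–Schwarz,
$$\|\hat PY\hat P-Y\|_*=\|EY+YE+EYE\|_*=O(e_+).$$
Splitting $\bar V-V$ at the preceding $\hat V$ and using (14) gives $\|Y-\mathcal N(V)\|_*\le\frac25e'+O(\eta\sqrt T)$. Therefore
$$e'_+\le e'/2+O(pe_++\delta/L),\qquad\|\hat W-W\|_*\le e'_++O(pe_+).$$

After $L$ sweeps all three errors are $O(p\delta/L)$. This closes the induction. With (10) and positivity of $H$, it proves the claims about $\hat W$ and $\hat K$, and about $\hat g$ in the direct variant.

**The delayed copies.** By (10) and $V\preceq(p+1)W$, consecutive values of each of $\hat P$, $\hat V$ and $\hat W$ are at distance $O(p^2\gamma)\le1/p$. So **Lemma 4.1** applies to them with $\rho=1$.

**The estimate (9).** It is unbiased for $\mathcal A\hat W$. Let $F_1,\dots,F_m$ be a $\|\cdot\|_V$-orthonormal basis of the span of the $A_i$. We have $\|B^{-1}(\hat W-\bar W)B^{-\top}\|=O(\eta)$, and a Gaussian form $z^\top Yz$ has variance at most $2\|Y\|_F^2$. The mean squared $K^{-1}$-norm of the error is therefore
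$$O(\eta^2/s)\sum_a\operatorname{tr}(F_aVF_aV).$$

Write $V-2I=\sum_ig_iu_iu_i^\top$ with $g_i\ge0$ and orthonormal $u_i$. Since $|u_i^\top Fu_j|\le\|F\|_V$, we have $\sum_a(u_i^\top F_au_j)^2\le1$. By **Lemma A.2**,
$$\sum_a\operatorname{tr}(F_aVF_aV)\le4m+\Big(\sum_ig_i\Big)^2\le4m+(p+1)^2T^2=O(p^2N).$$

So the mean squared error is $O(p^2\delta^2/L^2)$. Each estimate is within $\delta/100$ of $\mathcal A\hat W$ with probability at least $0.9$. Because $M/\theta$ is within a factor $2$ of $K^{-1}$, the median rule returns one within $\delta/2$ with high probability.

**Cost.** A sweep evaluates (1) twice. The direct variant also performs $\tilde O(1)$ products of order $n$.

In the delayed variant, applying an operator of (8) to $k$ vectors takes $\tilde O(1)$ products with explicit matrices. So (9) costs $\tilde O(N^{\omega(1/2)})$. **Lemma 4.1** with $\rho/\eta^2=\tilde O(\sqrt N)$ gives the rest. ∎

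### B.4 Proof of Theorem 2.1

Let $y^\circ$ be $y_0$ in stage 1, and afterwards the center supplied by **Lemma 3.2**. We show that at the start of every iteration

$$\operatorname{tr}\Gamma^p\le4^{-p}\ \text{ at }(S(y^\circ),M),\qquad\|y-y^\circ\|_K\le\gamma. \tag{20}$$

A union bound covers all randomized calls.

**Initialization.** Normalize $S_0=I$. Then $\operatorname{tr}\mathcal N_M(I)=\theta m/2\le\gamma/L$. So $Q\mapsto I-\mathcal N_M(Q^{-1})$ is a contraction of $\{I/2\preceq Q\preceq I\}$, and its fixed point satisfies (2).

The matrices $Q-I$, $V-2I$ and $W-I$ have trace norm $O(p\gamma/L)$. Thus $K\approx_\gamma2H_0$. This gives (20) and the initial condition of **Lemma 4.2**.

**The moves are admissible.** By (20), Remark 2 and **Lemma 4.2**, $\hat K$ is within a factor $1+O(p\gamma)$ of the normal matrix at $y^\circ$. Since $O(p\gamma)\le\zeta/L$, **Lemmas 3.2** and **4.1** show inductively that $\bar M$ and $\bar K$ are accurate enough for (7). Here $\rho=1/\theta_\star$.

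Stage 1 is case (i) of **Lemma 3.2**. The other moves are case (ii), for the following reasons.

- At the start of stage 2, $y_0$ is a center for $c=\mathcal AW$, and $\|\hat g-\mathcal AW\|_{K^{-1}}\le\delta$.
- At a center, $\|c\|_{K^{-1}}\le\|W\|_*\le\sqrt{5n}$. So multiplying $c$ by $1\pm\delta/\sqrt n$ is a move of size at most $3\delta$.
- By **A2**, $V\succeq P\succeq S^{-1}\succeq S_0^{-1}/R$. Hence $\|\cdot\|_{K^{-1}}\le R\|\cdot\|_0$, and the first move of stage 3 has size at most $2\delta$.

**Centering.** After a move, $y$ is within $O(\gamma)$ of the new center. By Remark 2, a ball of that radius around the center consists of balanced points.

On this ball, **Theorem 3.1**(b) places the Hessian of $\Psi(S(y),M)$ in $y$ between $\theta M^{-1}/O(p)$ and $O(p)\,\theta M^{-1}$. In the norm $\|\cdot\|_{\theta M^{-1}}$, each update of $y$ therefore multiplies the distance to the center by at most $1-L^{-2}$. The error in $\hat g$ adds at most $2\delta/L$.

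The iterates stay in the ball, so the hypotheses of **Lemma 4.2** hold. After $L^3$ updates, (20) is restored.

**Output.** Since $\mathcal A\operatorname{sym}(\bar V(\mathcal A^*v)\bar P)=\hat Kv$, we have $\mathcal AX=\mu c=b$.

By (20), $\|c-\mathcal A\hat W\|_{K^{-1}}=O(p\gamma)$. Cauchy–Schwarz for the inner product $\operatorname{tr}(E\bar VF\bar P)$ then gives $\|X/\mu-W\|_*=O(p\gamma)$. By (10), $X/\mu\approx_{O(p^2\gamma)}W$, so $X\succ0$.

By **Theorem 3.1**(a), $0\prec S(y)\preceq\frac98Q$ and $\langle W,Q\rangle\le5n$. Therefore
$$\langle X,S(y)\rangle\le10n\mu\le\varepsilon\|b\|_0.$$
The point $y_0+H_0^{-1}b/\|b\|_0$ lies in the unit Dikin ellipsoid at $y_0$, so it is feasible. Hence $\|b\|_0\le\mathrm{OPT}-\langle b,y_0\rangle$.

**Cost.** Stage 2 starts with $\|c\|_0=O(n)$, because $\langle W,S_0\rangle=O(n)$ and $K\preceq O(pn)H_0$ at $y_0$. So the schedule has $\tilde O(\sqrt n\log(R/\varepsilon))$ moves. Each makes $\tilde O(1)$ calls to EVALUATE.

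For (7), we maintain $\phi_\tau(G)$ and $\phi_\tau(G)\bar M$ explicitly for all candidates $\tau\le2\sqrt mL^3$. There are $\tilde O(1)$ of them, and the largest always qualifies. A change of rank $k$ in $\bar M$ and $\bar K$ changes $G^{p-1}$ and $G^p$ in rank $O(pk)$. By the Woodbury identity, all maintained matrices can then be updated in $\tilde O(\mathcal T(m,k))$ operations. Choosing $\tau$ and applying (7) costs $\tilde O(m^2)$.

By **Lemma 4.1**, the amortized cost of an iteration, apart from EVALUATE, is thus
$$\tilde O\big(N^2+\mathcal T(m,k)+m^\omega\sqrt{k/m}\big),\qquad k=\min\{m,\lceil1/\theta_\star\rceil\}.$$
For $\theta_\star=N^{-1/2}$ this is $\tilde O(N^{\omega(1/2)}+N^{\omega-1/4})$. For $\theta_\star=\min\{1,n/m\}$ it is $\tilde O(N^2+n^\omega+\mathcal T(m,\lceil m/n\rceil)+m^\omega/\sqrt n)$.

Initialization and output cost $\tilde O(N^2+m^\omega+n^\omega)$. This is within both claimed bounds, because $m^{1/4}\le\sqrt n$. Adding the cost of EVALUATE from **Lemma 4.2** proves (a) and (b). ∎
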